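# Does Orthogonalization Learn the Neural Network Hessian? A Momentum Outer-Product Analysis along Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon descends in the metric $(VV^\top)^{1/2}\otimes I$, where $V$ is the momentum. Deng et al. (2026a) asked what suits this metric to the Hessian of a neural network. They showed that $VV^\top$, averaged over random initializations, is nearly diagonal, in line with the row-block pattern of the Hessian. We prove a much stronger relation: during training, Muon's metric converges to a multiple of the Hessian itself.

We study minibatch Muon with momentum on a first layer with $m$ neurons, $n$ Gaussian inputs and batch size $b$, where $m\ll b\ll n$. In a deep linear network, after $O(n\log(1/\varepsilon))$ samples the realized metric equals an explicit multiple of the layer-wise Hessian up to a factor $1\pm\varepsilon$ in every direction, whatever the condition number. A ReLU layer near a teacher behaves in the same way if its Hessian is row-block dominant, up to an error controlled by the off-diagonal blocks. For two-layer networks this error is quadratic in those blocks, and some dominance is necessary. Finally, for an arbitrary smooth network with all layers trained, momentum-free Muon obeys one side of the same law, with the sharp constant.

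## 1 Introduction

Muon (Jordan et al., 2024) turns minibatch gradients $G_t$ of a weight $W_t\in\mathbb R^{m\times n}$ into steps with orthonormal rows:
$$V_t=\beta V_{t-1}+(1-\beta)G_t,\qquad K_t=(V_tV_t^\top)^{1/2},\qquad O_t=K_t^{-1}V_t,\qquad W_{t+1}=W_t-\eta_tO_t,\tag{1}$$
with $V_{-1}=0$. This is momentum descent in the metric
$$H_{\rm Muon}=K_t\otimes I_n .$$
Newton's method uses the layer-wise Hessian $H$ instead. Muon never measures curvature, so any agreement between the two needs an explanation.

**Shared structure versus spectral agreement.** Layer-wise Hessians tend to be dominated by their diagonal blocks, one per row of $W$. Deng et al. (2026a) proved in four models that $\mathbb E[G_0G_0^\top]$ becomes diagonal as the width grows, which suggests the same pattern for $H_{\rm Muon}$. They left the training dynamics open.

A shared pattern does not make a good preconditioner, since the scales must also agree. Averaging over initializations hides these scales. In a hidden layer of a linear network, for example, the average is a multiple of the identity, however ill-conditioned the realized Hessian is.

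> **Question.** Along a single training run, does $H_{\rm Muon}$ approximate $H$ in every direction, and what part does row-block dominance play?

We show that it does, through a feedback loop. Orthogonal steps inject equally strong sampling noise into all output directions, which makes the error $W_t-W^\star$ isotropic. The gradient is the Hessian applied to this error, so its outer product records the *square* of the curvature. The square root in (1) then returns the curvature itself. Our contributions are as follows.

1. **Muon learns the Hessian.** For linear networks and row-block dominant ReLU networks, $H_{\rm Muon}\approx c_tH$ in the Loewner order, with an explicit $c_t$ that does not depend on $\beta$ (Theorems 1 and 2). Muon therefore acts as a stochastic Newton method.
2. **The role of dominance.** Linear networks need no dominance. ReLU networks need it because their gates randomize the off-diagonal blocks. For two layers we bound this effect from both sides (Theorem 3).
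3. **A law for every architecture.** Without momentum, the batch-averaged preconditioner eventually dominates $n\eta_t/2b$ times the curvature, whatever the rest of the network does (Theorem 4).

## 2 Related Work

**Mechanistic analyses of Muon.** The closest idea is due to Du and Su (2026). They show that, for a Kronecker Hessian and white inputs, Muon's direction is Newton's *if* $(W-W^\star)(W-W^\star)^\top\propto I$, and they adopt this isotropy as a proxy. Ma et al. (2025) give a related Newton interpretation. We prove that minibatch Muon creates and maintains the isotropy.

Ma et al. (2026) obtain condition-number-free rates for full-batch, momentum-free Muon on two problems whose dynamics decouple into scalar recursions. For stochastic Muon, Paquette et al. (2026) derive square-root preconditioning in a scalar-output regression model, and Chen et al. (2026) predict a square-root law for associative memory. Our exponent is one rather than one half, because each sample carries curvature in many output directions. Čović et al. (2026) study Muon's stability boundary in full-batch experiments, whereas Theorem 4 concerns small batches. The idea that an optimizer's own fluctuations tune its preconditioner to the Hessian appears, heuristically and for RMSProp, in Cohen et al. (2025). To our knowledge, convergence of minibatch Muon's preconditioner to the Hessian has not been proved before.

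**Block structure of the Hessian.** Near block-diagonal Hessians were reported by Collobert (2004), and heterogeneity across blocks by Zhang et al. (2024). Dong et al. (2025) prove that the block structure strengthens with the number of outputs. Deng et al. (2026b) use it to motivate replacing orthogonalization by row normalization. Theorem 2 justifies that replacement in our regime.

**Tools.** Tracking Gram matrices in online learning goes back to Saad and Solla (1995). Lemma 2 is a version of a perturbation bound of Mathias (1997). We prove it from the dyadic bound on triangular truncation (Kwapień and Pełczyński, 1970).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The notation $K=(1\pm e)K'$ means $(1-e)K'\preceq K\preceq(1+e)K'$. Rows are stacked, so $A\otimes I_n$ acts as $\Delta\mapsto A\Delta$. The constants $c,C$, and those in $O(\cdot)$, are absolute. We put $\nu=1+\lceil\log_2m\rceil$, and $\Pi^\perp=I-\Pi$ for an orthogonal projector $\Pi$.

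Each step uses $b$ fresh inputs $x\sim\mathcal N(0,I_n)$. If $g$ is the gradient of a sample's loss with respect to $Wx$, then $G_t$ is the batch average of $gx^\top$. Besides the realized $K_t$, we use
$$\bar K=(\mathbb E[GG^\top])^{1/2},$$
where the expectation is over one batch and all weights are held fixed.

### 3.1 Setup

In the first three models only $W$ is trained.

**Deep linear network.** The loss is $\frac12|\widetilde WWx-\Phi x|^2$. The target $\Phi$ is arbitrary, and the product $\widetilde W$ of the later layers has full column rank. Then
$$A=\widetilde W^\top\widetilde W,\qquad W^\star=A^{-1}\widetilde W^\top\Phi,\qquad H=A\otimes I_n .$$
For this model set $\vartheta=1$, $\Pi=0$ and $\mu=0$.

**ReLU layer in a deep network.** A teacher $W^\star$ has unit rows. Let $h=\sigma(Wx)$ and $h^\star=\sigma(W^\star x)$, where $\sigma$ is the ReLU. The loss $\psi(h,h^\star)$ is twice differentiable in $h$ and minimal at $h=h^\star$. An example is $\frac12|f(h)-f(h^\star)|^2$ for a smooth network $f$ of any depth. With $B=\nabla_h^2\psi(h^\star,h^\star)$ and $D=\operatorname{diag}(\mathbf 1[W^\star x>0])$, the Hessian at $W^\star$ and its row factor are
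$$H=\mathbb E[DBD\otimes xx^\top],\qquad A=\mathbb E[DBD].$$
Set $\vartheta=2$, and let $\Pi$ project onto the row space of $W^\star$. On directions $\Delta$ with $\Delta\Pi=0$, the Hessian acts exactly as $A\otimes I_n$.

**Two-layer ReLU network.** This is the case $\psi=\frac12|W_2(h-h^\star)|^2$, where $W_2\in\mathbb R^{d\times m}$ has nonzero columns and the rows of $W^\star$ are orthonormal. Here $B=W_2^\top W_2$.

**Arbitrary network.** The label $y$ has finite moments and is conditionally independent of $x$ given $\Pi x$, where $\Pi$ has rank $k$. The loss at step $t$ is $\ell_t(Wx,y)$. It is $C^2$ in its first argument, with polynomially bounded derivatives. It may depend in any way on earlier batches, so the other layers may be trained by any rule. Let $A_t=\mathbb E\nabla^2\ell_t(W_tx,y)$. The current Hessian acts as $A_t\otimes I_n$ on all directions whose rows are orthogonal to the rows of $W_t$ and to the range of $\Pi$.

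### 3.2 Assumptions

**Assumption 1 (Row-block dominance).** There are a positive diagonal matrix $B_0$ and numbers $\chi,\mu\ge0$ such that, for all $h,h^\star$,
$$\|B_0^{-1}B-I\|\le\chi,\qquad \big|B_0^{-1}\big(\nabla_h\psi-B(h-h^\star)\big)\big|\le\mu\min\{|h-h^\star|,|h-h^\star|^2\}.$$

The entries of $B_0$ are the scales of the diagonal blocks, and they are unrestricted. For two layers we take $B_0=\operatorname{diag}(B)$ and $\mu=0$.

**Assumption 2 (Batch size and schedule).** Fix $0<\varepsilon\le c/\nu^2$, $\delta\in(0,1)$, $\beta\in[0,1)$, $\gamma\in[0,2/9]$ and a horizon $T$. Let $E_0=W_0-W^\star$, and choose any
$$L\ge\max\Big\{m,\ \frac1\varepsilon,\ \frac1{1-\beta},\ \mu,\ \log\frac T\delta,\ \frac{\|E_0\|}{\sigma_{\min}(E_0\Pi^\perp)}\Big\}.$$
For a large absolute constant $C_0$, we have $b\ge L^{C_0}$ and $n\ge L^{C_0}b$. In the ReLU models, also $\|E_0\|\le L^{-C_0}$. The step sizes are
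$$\eta_t=\eta_0e^{-\gamma\tau t},\qquad \eta_0=\alpha L^4\|E_0\|,\qquad \tau=\frac{2b}{\vartheta n},\qquad \alpha^2=2\tau\,\frac{1-\beta}{1+\beta}.$$

The condition number of $A$ does not appear in this assumption. We abbreviate
$$\rho_\gamma=\frac2{1+\sqrt{1-4\gamma}}\in[1,\tfrac32],\qquad c_t=\rho_\gamma\,\frac{\vartheta n\eta_t}{2b},\qquad t_*=C\,\frac nb\log\frac1\varepsilon .$$

**Assumption 3 (Arbitrary network).** We have $\beta=0$, the step sizes are positive and nonincreasing, and $\varepsilon,\delta\in(0,\frac12)$. Moreover $b\ge C\varepsilon^{-2}(m+k+\log(T/\delta))$ and $n\ge C\varepsilon^{-2}b$.

## 4 Main Results

We state the result for each model here and give the proofs in Appendices A–E.

### 4.1 Deep linear network

**Theorem 1.** *Under Assumption 2, with probability at least $1-\delta$, for all $t_*\le t\le T$,*
$$V_tV_t^\top=(1\pm2\varepsilon)c_t^2A^2,\qquad H_{\rm Muon}=(1\pm2\varepsilon)c_tH,\qquad \|O_t-c_t^{-1}A^{-1}V_t\|\le4\nu\varepsilon,\tag{2}$$
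*and*
$$\|W_t-W^\star\|\le2L^4e^{-\gamma\tau t}\|E_0\|.\tag{3}$$
*If $\gamma=0$, then (2) holds for any step size with $L^{-1}\le\eta_0/(\alpha\|E_0\|)\le L^4$, with $t_*$ replaced by $L^8n/b$.*

So Muon's step is a Newton step, and $V_tV_t^\top$ need not be anywhere near diagonal. For comparison, the oracle iteration $W\leftarrow W-aA^{-1}G$ with the best $a$ multiplies the mean squared error by $1-b/(n+b+1)$ per step. At $\gamma=2/9$, Muon attains $8/9$ of that exponent without knowing $A$.

### 4.2 ReLU layer in a deep network

Let $\mathrm{RN}(V)$ denote $V$ with each row scaled to unit length.

**Theorem 2.** *Under Assumptions 1 and 2 with $\chi\le c/\nu^2$, with probability at least $1-\delta$, for all $t_*\le t\le T$, the bound (3) holds and*
$$H_{\rm Muon}=\big(1\pm C(\chi+\varepsilon)\big)c_tH,\qquad \|O_t-\mathrm{RN}(V_t)\|\le C\nu(\chi+\varepsilon).$$

The first relation concerns the whole $mn\times mn$ Hessian. Its error is relative, so the flattest block is recovered as accurately as the sharpest.

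### 4.3 Two-layer ReLU network

**Theorem 3.** *(a) Under Assumptions 1 and 2 with $\chi\le c/\nu$, with probability at least $1-\delta$, for all $t_*\le t\le T$, the bound (3) holds and*
$$K_t=\big(1\pm C(\chi^2+\varepsilon)\big)c_tA.$$

*(b) Let $W_2$ be arbitrary and $b\le n-2m$. Write $\operatorname{cond}$ for the ratio of extreme eigenvalues and $A_i$ for the $i$-th row of $A$. Then*
$$\liminf_{W\to W^\star}\operatorname{cond}\big(A^{-1}\bar K(W)\big)\ge\frac{\|A\|_F^2}{4\operatorname{tr}(A)\max_i|A_i|}.$$

*(c) Let $W_2$ have i.i.d. $\mathcal N(0,1)$ entries. With probability tending to one as $m\to\infty$, $\chi^2=O(m/d)$ when $d\ge Cm$, and the bound in (b) is $\Omega(\sqrt{m/d})$ when $\log m\le d\le m$.*

By (a), Muon also captures the off-diagonal entries of $A$ to first order, which a diagonal preconditioner cannot do. By (c), the match holds for $d\gg m\log^2m$ and fails for $\log m\le d\ll m$. Widening the hidden layer alone therefore harms the spectral match, although it makes the initialization average more diagonal.

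### 4.4 Arbitrary network

**Theorem 4.** *Under Assumption 3, with probability at least $1-\delta$,*
$$\bar K_t\succeq(1-\varepsilon)\,\frac{n\eta_t}{2b}\,(A_t^2)^{1/2}$$
*for every $t_*\le t\le T$ such that $G_0,\dots,G_{t-1}$ have full row rank.*

No convexity, realizability or condition on the initialization is needed. The eigenvalues of $\eta_t\bar K_t^{-1}A_t$ are thus at most about $2b/n$ in absolute value, which is the mean-square stability threshold of SGD on least squares. Linear networks attain the constant.

### 4.5 Summary and proof sketch

| Model | Condition | Preconditioner versus curvature |
|---|---|---|
| Deep linear | any $A\succ0$ | relative error $2\varepsilon$ |
| ReLU layer | $\chi\le c/\nu^2$ | relative error $O(\chi+\varepsilon)$ |
| Two-layer ReLU | $\chi\le c/\nu$ | relative error $O(\chi^2+\varepsilon)$ |
| Two-layer ReLU, Gaussian $W_2$ | $\log m\le d\le m$ | mismatch $\Omega(\sqrt{m/d})$ |
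| Arbitrary network | $\beta=0$ | sharp lower bound |

Let $S$ be the Gram matrix of the error and let $M\propto A^{-1}K_t$, both rescaled by the step size. Let $P$ be the Hessian of one sample's loss with respect to $Wx$, so that $\mathbb EP=A$. For $\gamma=0$, the iterates follow, up to small errors,
$$\dot S=2I-M^{-1}S-SM^{-\top},\qquad MM^\top=\vartheta^{-1}A^{-1}\mathbb E[PSP]A^{-1}.$$
Hence $S=M=I$ is an equilibrium when $\mathbb E[P^2]=\vartheta A^2$. Linear networks satisfy this identity exactly, and dominance makes ReLU networks satisfy it approximately.

The difficulty is that $MM^\top$ determines $M$ only up to a rotation, which depends on $A$. We bound this rotation uniformly in $A$ and show that it cancels from $\dot S$ to first order. Because of the square root, what remains feeds back only half of any perturbation, so the equilibrium attracts.

## 5 Conclusion and Limitations

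**Conclusion.** In the regime studied here, orthogonalization adapts to the Hessian by turning the weight error into an isotropic probe of curvature. Row-block dominance matters because it keeps the gates of a ReLU network from distorting that probe.

**Limitations.** We treat a first layer with white Gaussian inputs and exact orthogonalization. Theorems 1–3 freeze the other layers and exclude label noise. The convergence results need polynomial gaps between $m$, $b$ and $n$, whose exponents we have not optimized, and they are local for ReLU networks. The schedule in Assumption 2 inflates the error by a factor of order $L^4$ before reducing it; the last part of Theorem 1 shows that linear networks learn the Hessian without this inflation. We have run no experiments and make no claim about square or tall layers.

## Appendix A. A General Convergence Theorem

### A.1 Setup

Write $E=W-W^\star$. Let $J$ be an $m\times m$ matrix that is a function of $\Pi x$, and define
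$$\mathcal H(X)=\mathbb E[JXxx^\top],\qquad \mathcal E(S)=\vartheta^{-1}\mathbb E[JSJ^\top].$$

### A.2 Standing assumption

**Assumption 4.** Assumption 2 holds, $A\succ0$, $\vartheta\in\{1,2\}$, $\operatorname{rank}\Pi\le m$, and:

1. $\mathbb EJ=I$, $\|J\|\le3$, $\|\mathcal E(I)-I\|\le\kappa$, and $\|\mathcal H(X)-X\|_F\le\frac14\|X\|_F$ for all $X$.
2. Either $A^{-1}g=JEx$ for every $E$, or $\|E_0\|\le L^{-C_0}$ and, whenever $\|E\|\le\frac12$,
$$|A^{-1}g|\le C(1+\mu)|Ex|,\qquad \mathbb E|A^{-1}g-JEx|^2\le C(1+\mu)^2m^2\|E\|^{5/2}.$$
3. $\bar\varepsilon:=20\kappa+\varepsilon\le c_0/\nu^2$ for a small absolute constant $c_0$.

In particular $L\ge1/c_0$ is large.

### A.3 Main result

**Theorem 5.** *Let $s_t=\eta_t/\alpha$. Under Assumption 4, with probability at least $1-\delta$, $V_t$ has full row rank for all $t\le T$, and for $t_*\le t\le T$,*
$$E_tE_t^\top=(1\pm2\bar\varepsilon)\rho_\gamma^2s_t^2I,\qquad V_tV_t^\top=(1\pm2\bar\varepsilon)c_t^2A^2 .$$
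*Consequently (3) holds, $K_t=(1\pm2\bar\varepsilon)c_tA$, and $\|O_t-c_t^{-1}A^{-1}V_t\|\le4\nu\bar\varepsilon$.*

### A.4 Preliminary lemmas

**Lemma 1 (Standard facts).**

(a) For a $p\times q$ standard Gaussian matrix, $\sigma_{\max}\le\sqrt p+\sqrt q+u$ with probability at least $1-e^{-u^2/2}$. If $p\ge q$, then $\sigma_{\min}\ge\sqrt p-\sqrt q-u$ with the same probability (Davidson and Szarek, 2001).

(b) An average of $b$ i.i.d. variables with sub-exponential norm at most $a$ is within $Cau$ of its mean with probability at least $1-2e^{-cbu^2}$, for $0\le u\le1$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms (Vershynin, 2018, §§2.7–2.8).

(c) For a square-integrable vector $f$, we have $\mathbb E[fx^\top]\mathbb E[fx^\top]^\top\preceq\mathbb E[ff^\top]$ (Bessel's inequality).

(d) The matrix square root is monotone in the Loewner order.

The next lemma is what removes the condition number.

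**Lemma 2.** *Let $R=K_0^{-1}K_1$, where $K_0,K_1\in\mathbb R^{m\times m}$ are positive definite. If $\|RR^\top-I\|\le a\le1/(4\nu)$, then $\|R^{\pm1}-I\|\le2\nu a$.*

**Proof.** For $s\in[0,1]$ let $K=K(s)=(K_0^2+s(K_1^2-K_0^2))^{1/2}$ and $Z=K^{-1}(K_1^2-K_0^2)K^{-1}$. Since $K_1^2=(1\pm a)K_0^2$, we have $\|Z\|\le a/(1-a)\le4a/3$.

Differentiating $K^2$ gives $KK'+K'K=KZK$. In an eigenbasis of $K$, with eigenvalues $k_i$, this reads
$$(K^{-1}K')_{ij}=\frac{k_j}{k_i+k_j}Z_{ij}.$$
Let $\xi_i$ be independent exponential variables with rates $k_i$. For $i\ne j$ the multiplier equals $\Pr(\xi_j<\xi_i)$. So $K^{-1}K'$ is $\frac12\operatorname{diag}(Z)$ plus the average of the strictly triangular part of $Z$ over a random ordering of the indices.

Repeated bisection of an ordering splits the triangular part into $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of $Z$ with disjoint rows and disjoint columns, so each has norm at most $\|Z\|$. Hence $\|K^{-1}K'\|\le4\nu a/3$.

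Now $R(s)=K_0^{-1}K(s)$ solves $R'=R\,K^{-1}K'$, its inverse solves $(R^{-1})'=-K^{-1}K'R^{-1}$, and $R(0)=I$. Grönwall's inequality gives $\|R(1)^{\pm1}-I\|\le e^{4\nu a/3}-1\le2\nu a$. ∎

**Rescaled variables.** Put
$$X_t=\frac{E_t}{s_t},\qquad F_t=\frac{A^{-1}G_t}{s_t},\qquad Y_t=\frac{\tau}{\eta_t}A^{-1}V_t,\qquad M_t=\frac{\tau}{\eta_t}A^{-1}K_t .$$
With $q=e^{-\gamma\tau}$ and $\omega=\alpha(1+\beta)/2$, the iteration (1) becomes
$$X_{t+1}=q^{-1}(X_t-\alpha O_t),\qquad Y_t=\tfrac\beta qY_{t-1}+\omega F_t,\qquad Y_t=M_tO_t.\tag{4}$$
Note that $\alpha\omega=(1-\beta)\tau$, that $\omega^2=(1-\beta^2)b/(\vartheta n)$, and that $M_tM_t^\top=Y_tY_t^\top$. Define
$$U_t=X_t\Pi^\perp,\qquad Q_t=X_t\Pi,\qquad S_t=U_tU_t^\top,\qquad \Sigma_t=\vartheta^{-1}\mathbb E[JX_txx^\top X_t^\top J^\top].$$
The vector $\Pi^\perp x$ is centered and independent of $(J,\Pi x)$. Therefore
$$\mathcal H(X_t)\Pi^\perp=U_t,\qquad \mathcal H(X_t)\Pi=\mathcal H(Q_t),\qquad \|\Sigma_t-\mathcal E(S_t)\|\le9\|Q_t\|_F^2.\tag{5}$$
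Lemma 1(c) then gives
$$S_t+\mathcal H(Q_t)\mathcal H(Q_t)^\top\preceq2\Sigma_t.\tag{6}$$

**Error conventions.** In Appendices A and B, a quantity is *moderate* if its norm is at most $L^a$. It is *negligible*, written $o(1)$, if its norm is at most $L^{a-a'C_0}$. Here $a,a'>0$ are absolute constants that depend neither on $C_0$ nor on $t$. We choose $C_0$ last, so that negligible terms are below each fixed power of $1/L$ that occurs. The numbers $\tau,\alpha,\omega$ and $1-q$ are negligible.

Let $t_0=\lceil C_0L\log L\rceil$ and $t_1=2t_0$. A sum of $t_1$ negligible terms is negligible. Since $1-\beta\ge1/L$, summing a geometric series gives the following.

> $(*)$ Suppose $\|z_u\|\le(\beta+o(1))\|z_{u-1}\|+w$, starting from a moderate value. If $w$ is moderate, then so is $z_u$. If $w$ is negligible, then $z_u$ is negligible after $t_0$ steps, and at all times if it starts so.

Call $X_t$ *regular* if $\|X_t\|\le L^4$ and $S_t\succeq L^{-11}I$.

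**Lemma 3 (One batch).** *Let $X_t$ be regular. Let $\Pi_t$ project onto the span of the range of $\Pi$ and the rows of $X_t$ and $Y_{t-1}$. Given the past, with probability at least $1-\delta/(T+1)$,*
$$(F_t-\mathcal H(X_t))\Pi_t=o(1),\qquad \frac b{\vartheta n}F_tF_t^\top=\Sigma_t+o(1).\tag{7}$$

**Proof.** Write $F_t=b^{-1}\Psi\Xi^\top$, where $\Xi$ has columns $x_j$ and $\Psi$ has columns $\varphi_j=A^{-1}g_j/s_t$. By Assumption 4(2), the entries of $\varphi_j$ have moderate sub-Gaussian norm, and $\mathbb E|\varphi_j-JX_tx_j|^2=o(1)$. In the second case of that assumption we use $\|E_t\|\le L^8\|E_0\|=o(1)$.

Apply Lemma 1(b) with $u=b^{-1/4}$ to the entries of $\varphi_j\varphi_j^\top$ and of $\varphi_jx_j^\top v$, for $v$ in an orthonormal basis of the range of $\Pi_t$. There are at most $4m^2$ such entries. By Cauchy–Schwarz, replacing $\varphi_j$ by $JX_tx_j$ changes their means by $o(1)$. This gives the first claim, and also $\Psi\Psi^\top/b=\vartheta\Sigma_t+o(1)$.

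Lemma 1(a) with $u=\sqrt b$ gives $\Xi^\top\Xi/n=I+o(1)$, and the second claim follows. The total failure probability is at most $10m^2e^{-c\sqrt b}\le\delta/(T+1)$. ∎

**Lemma 4 (One step).** *Suppose that $X_0,\dots,X_t$ are regular and that (7) holds at these times. Then $V_t$ has full row rank, $M_t^{\pm1}$ are moderate, and $X_{t+1}-X_t=o(1)$. If $t\ge t_1$, then also*
$$M_tM_t^\top=\Sigma_t+o(1),\tag{8}$$
$$Q_{t+1}=Q_t+\tau\big[\gamma Q_t-M_t^{-1}\mathcal H(Q_t)+o(1)\big],\tag{9}$$
$$S_{t+1}=S_t+\tau\big[2I+2\gamma S_t-M_t^{-1}S_t-S_tM_t^{-\top}+o(1)\big].\tag{10}$$

**Proof.** Let $u\le t$. By (4), each step changes $X_u$, and hence $S_u$, $Q_u$ and $\Sigma_u$, by $o(1)$.

*Step 1: the momentum outer product.* By (4) and (7),
$$Y_uY_u^\top=(\beta/q)^2Y_{u-1}Y_{u-1}^\top+(1-\beta^2)\Sigma_u+o(1)\,(1+\|Y_{u-1}\|).$$
Here the cross terms $\omega F_u\Pi_uY_{u-1}^\top$ are small because $F_u\Pi_u$ is moderate. By $(*)$, $Y_uY_u^\top$ is moderate. The difference $z_u=Y_uY_u^\top-(1-\beta^{2u+2})\Sigma_u$ then satisfies $z_0=o(1)$ and $z_u=\beta^2z_{u-1}+o(1)$, so it is negligible.

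By (6), $\Sigma_u\succeq\frac12L^{-11}I$. Hence $Y_u$ has full row rank and $M_u^{\pm1}$ are moderate. Equation (8) holds for $u\ge t_0$.

*Step 2: $M_u$ varies slowly.* For $u>t_0$, the matrix $R=M_{u-1}^{-1}M_u$ is a positive multiple of $K_{u-1}^{-1}K_u$, and $RR^\top=I+o(1)$ by (8). Lemma 2 gives $M_u=M_{u-1}+o(1)$.

*Step 3: the component $Q$.* By (4), (5) and (7),
$$Y_u\Pi/\omega=(\beta/q)\,Y_{u-1}\Pi/\omega+\mathcal H(Q_u)+o(1).$$
By $(*)$ this is moderate, so $O_u\Pi=M_u^{-1}Y_u\Pi=o(1)$. Applying $(*)$ to $Y_u\Pi/\omega-\mathcal H(Q_u)/(1-\beta)$ gives
$$\alpha O_t\Pi=\tau\big[M_t^{-1}\mathcal H(Q_t)+o(1)\big].$$
Since $q^{-1}=1+\gamma\tau+O(\tau^2)$, this proves (9).

*Step 4: the component $S$.* Let $N_u=Y_uU_u^\top/\alpha$. We have $F_uU_u^\top=S_u+o(1)$ by (5) and (7), and $O_u\Pi^\perp O_u^\top=I+o(1)$ by Step 3. So (4) gives
$$N_u=\frac\beta{q^2}(N_{u-1}-M_{u-1})+\frac{1+\beta}2S_u+o(1),$$
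with the first term absent at $u=0$. By $(*)$, $N_u$ is moderate. By Step 2 and $(*)$, applied from time $t_0$,
$$N_t=\frac{(1+\beta)S_t/2-\beta M_t}{1-\beta}+o(1)\qquad(t\ge t_1).$$
Substitute this into
$$q^2S_{t+1}=S_t-\alpha^2\big(M_t^{-1}N_t+N_t^\top M_t^{-\top}\big)+\alpha^2O_t\Pi^\perp O_t^\top .$$
Using $\alpha^2(1+\beta)/(1-\beta)=2\tau$ yields (10). ∎

### A.5 Proofs

**Proof of Theorem 5.** By Lemma 3, with probability at least $1-\delta$, (7) holds at every $t\le T$ for which $X_0,\dots,X_t$ are regular. We work on this event and maintain regularity by induction. Let $\theta=L^{-4}$.

*Step 1: $t\le t_1$.* We have $\|X_0\|=\theta$ and $S_0\succeq L^{-10}I$. By Lemma 4, $X_t=X_0+o(1)$. So $X_t$ is regular, $\|S_t\|\le2\theta^2$ and $\|Q_t\|_F\le2\sqrt m\,\theta$.

*Step 2: isotropy appears.* For $t\ge t_1$, (6) and (8) give $S_t+\mathcal H(Q_t)\mathcal H(Q_t)^\top\preceq4M_tM_t^\top$. Hence
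$$\|M_t^{-1}S_t^{1/2}\|\le2,\qquad\|M_t^{-1}\mathcal H(Q_t)\|\le2.\tag{11}$$
As long as $\|S_t\|\le4\theta$ and $\|Q_t\|_F\le6\sqrt m\,\theta$, equations (9)–(11) give
$$S_{t+1}-S_t=2\tau\big(I+O(\sqrt\theta)\big)\succ0,\qquad \|Q_{t+1}-Q_t\|_F\le3\sqrt m\,\tau .$$
So both bounds, and regularity, persist up to $t_2=t_1+\lceil\theta/\tau\rceil$. At that time $S_{t_2}=2\theta(I+O(L^{-2}))$.

*Step 3: isotropy persists.* Let $r_{t_2}=2\theta$ and
$$r_{t+1}=r_t+2\tau(1-\sqrt{r_t}+\gamma r_t).$$
For $0<\rho\le\rho_\gamma$,
$$1-\rho+\gamma\rho^2=(\rho_\gamma^2-\rho^2)\,\frac{1-\gamma(\rho_\gamma+\rho)}{\rho_\gamma+\rho},$$
and the fraction lies in $[\frac19,1]$. So $r_t$ increases to $\rho_\gamma^2$, and each step multiplies the gap by at most $1-2\tau/9$. We claim that, for all $t\ge t_2$,
$$\|S_t-r_tI\|\le\bar\varepsilon r_t,\qquad \|Q_t\|_F\le6\sqrt m\,\theta.\tag{12}$$
This holds at $t_2$, and it implies regularity. The induction below uses only $t\ge t_1$ and $2\theta\le r_t\le\rho_\gamma^2$.

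Assume (12) at time $t$. Put $\rho=\sqrt{r_t}$, $\Delta=S_t-r_tI$ and $\Gamma=M_tM_t^\top/r_t-I$. The map $\mathcal E$ preserves the Loewner order, so $\|\mathcal E(\Delta)\|\le(1+\kappa)\|\Delta\|$. By (5) and (8),
$$\|\Gamma\|\le\kappa+(1+\kappa)\bar\varepsilon+162m\theta+o(1)\le1.1\,\bar\varepsilon.\tag{13}$$
Lemma 2, applied to $M_t/\rho$, shows that $R=\rho M_t^{-1}$ satisfies $\|R-I\|\le3\nu\bar\varepsilon$. Also $R^\top R=(I+\Gamma)^{-1}$. The symmetric part of $R$ is therefore independent of $A$ to first order:
$$R+R^\top=I+R^\top R-(R-I)^\top(R-I)=2I-\Gamma+O(\nu^2\bar\varepsilon^2).$$
It follows that
$$M_t^{-1}S_t+S_tM_t^{-\top}=\rho(R+R^\top)+\frac{R\Delta+\Delta R^\top}\rho=2\rho I-\rho\Gamma+\frac{2\Delta}\rho+O(\nu^2\bar\varepsilon^2).$$
Inserting this in (10) gives
$$S_{t+1}-r_{t+1}I=\Big(1+2\gamma\tau-\frac{2\tau}\rho\Big)\Delta+\tau\big[\rho\Gamma+O(\nu^2\bar\varepsilon^2)+o(1)\big].$$
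The coefficient of $\Delta$ is positive and equals $(r_{t+1}-2\tau)/r_t$. Since $\rho\le\frac32$ and $\nu^2\bar\varepsilon\le c_0$,
$$\|S_{t+1}-r_{t+1}I\|\le\bar\varepsilon(r_{t+1}-2\tau)+\tau\big[1.65\,\bar\varepsilon+O(c_0\bar\varepsilon)+o(1)\big]\le\bar\varepsilon r_{t+1}.$$

Next, Assumption 4(1) gives $\|R\,\mathcal H(Q_t)-Q_t\|_F\le\frac13\|Q_t\|_F$. By (9),
$$\|Q_{t+1}\|_F\le\Big(1+\gamma\tau-\frac{2\tau}{3\rho}\Big)\|Q_t\|_F+\tau\,o(1)\le\Big(1-\frac{2\tau}9\Big)\|Q_t\|_F+\tau\,o(1).$$
This proves (12) at time $t+1$.

*Step 4: conclusion.* For $t\ge t_*$ we have $|r_t/\rho_\gamma^2-1|\le\varepsilon/2$. By (12) and (13), both $X_tX_t^\top=S_t+Q_tQ_t^\top$ and $M_tM_t^\top$ equal $(1\pm2\bar\varepsilon)\rho_\gamma^2I$. As $c_t=\rho_\gamma\eta_t/\tau$, these are the two displayed claims.

The first implies (3), and the second gives the claim on $K_t$ by Lemma 1(d). Finally, $c_t^{-1}A^{-1}V_t=(M_t/\rho_\gamma)O_t$, and Lemma 2 gives $\|M_t/\rho_\gamma-I\|\le4\nu\bar\varepsilon$. ∎

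## Appendix B. Deep Linear Networks

**Proof of Theorem 1.** Here $g=AEx$. So Assumption 4 holds with $J=I$ and $\kappa=0$, and Theorem 5 gives (2) and (3).

For the last statement let $\gamma=0$. Now $L^{-10}I\preceq S_0\preceq L^2I$, $Q_t=0$ and $\Sigma_t=S_t$. Lemmas 3 and 4 used only the upper bound on $\eta_0$, so they still apply, and $X_t$ is regular up to $t_1$.

After $t_1$, (10) and (11) give, for every unit vector $v$,
$$v^\top S_{t+1}v\ge v^\top S_tv+\tau\big(2-4\sqrt{v^\top S_tv}-o(1)\big).$$
So $v^\top S_tv$ increases whenever it is at most $1/5$, and otherwise it changes by $o(1)$. The bound $S_t\succeq L^{-11}I$ therefore persists.

Consider the potential $\mathcal D(S)=\operatorname{tr}S-\log\det S-m\ge0$, which satisfies $\mathcal D(S_{t_1})\le L^4$. With $M=M_t$, equations (8) and (10) read
$$S_t=MM^\top+o(1),\qquad S_{t+1}=S_t+\tau\big(2I-M-M^\top+o(1)\big).$$
A Taylor expansion gives
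$$\mathcal D(S_{t+1})-\mathcal D(S_t)=2\tau\big(m-\operatorname{tr}M+\operatorname{tr}M^{-1}-\|M^{-1}\|_F^2+o(1)\big).$$
As a product of two positive definite matrices, $M$ has positive eigenvalues. Hence $\operatorname{tr}M+\operatorname{tr}M^{-1}\ge2m$, and
$$\mathcal D(S_{t+1})-\mathcal D(S_t)\le-2\tau\|M^{-1}-I\|_F^2+\tau\,o(1).$$

Until $\|M_t^{-1}-I\|_F\le\varepsilon/10$, the potential thus falls by at least $\tau\varepsilon^2/100$ per step. Meanwhile $\|S_t\|\le2\mathcal D(S_t)+2$, so $X_t$ stays regular. This phase ends within $L^8n/b$ steps, and then $\|S_t-I\|\le\varepsilon$. That is (12) with $r_t=1$, and Steps 3 and 4 of Appendix A.5 finish the proof. ∎

## Appendix C. ReLU Layers in Deep Networks

**Lemma 5.** *Under Assumption 1 with $\chi\le1/40$, the matrix $J=A^{-1}DBD$ satisfies Assumption 4(1) with $\kappa=15\chi$, as well as the two inequalities in Assumption 4(2). Moreover $H=(1\pm3\chi)A\otimes I_n$.*

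**Proof.** *The Hessian.* The symmetric matrix $B_0^{-1/2}BB_0^{-1/2}$ is similar to $B_0^{-1}B$, so $B=(1\pm\chi)B_0$. The symmetry $x\mapsto-x$ gives $\mathbb E[D_{ii}xx^\top]=\frac12I$. Hence
$$A=(1\pm\chi)\tfrac12B_0,\qquad H=(1\pm\chi)\tfrac12B_0\otimes I_n .$$
This shows $A\succ0$ and proves the last claim.

*Item 1.* Let $N=D(B_0^{-1}B-I)D$ and $\bar N=\mathbb EN$. Both have norm at most $\chi$, and
$$A=\tfrac12B_0(I+2\bar N),\qquad J-2D=2(I+2\bar N)^{-1}(N-2\bar ND).\tag{14}$$
So $\|J-2D\|\le7\chi$. This gives $\|J\|\le3$ and $\|JJ^\top-4D\|\le30\chi$. Since $\mathbb ED=\frac12I$, we may take $\kappa=15\chi$. Clearly $\mathbb EJ=I$.

Also $\mathbb E[2DXxx^\top]=X$. So for every $X'$,
$$\langle X',\mathcal H(X)-X\rangle=\mathbb E\big[(X'x)^\top(J-2D)Xx\big]\le7\chi\|X'\|_F\|X\|_F .$$

*Item 2.* With $D_W=\operatorname{diag}(\mathbf 1[Wx>0])$,
$$A^{-1}g=2(I+2\bar N)^{-1}D_WB_0^{-1}\nabla_h\psi .$$
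Since $|h-h^\star|\le|Ex|$, this has norm at most $3(2+\mu)|Ex|$.

On the event $D_W=D$ we have $h-h^\star=DEx$, so $|A^{-1}g-JEx|\le3\mu|Ex|^2$. For $\|E\|\le\frac12$, corresponding rows of $W$ and $W^\star$ form an angle of at most $\frac\pi2\|E\|$, so $\Pr(D_W\ne D)\le m\|E\|$. Using $\mathbb E|Ex|^4\le3m^2\|E\|^4$ and Cauchy–Schwarz,
$$\mathbb E|A^{-1}g-JEx|^2\le C(1+\mu)^2\big(m^2\|E\|^4+m^{3/2}\|E\|^{5/2}\big),$$
as required. This estimate also shows that the population gradient is differentiable at $W^\star$, with derivative $H$. ∎

**Proof of Theorem 2.** Lemma 5 and Theorem 5, with $\bar\varepsilon=300\chi+\varepsilon$, give (3) and the claim on $H_{\rm Muon}$. By (14) and Theorem 5,
$$\widetilde V:=2c_t^{-1}B_0^{-1}V_t=(I+2\bar N)\,c_t^{-1}A^{-1}V_t=O_t+O(\nu\bar\varepsilon).$$
So every row of $\widetilde V$ has length $1+O(\nu\bar\varepsilon)$. Row normalization ignores positive diagonal factors, hence $\mathrm{RN}(V_t)=\mathrm{RN}(\widetilde V)=O_t+O(\nu\bar\varepsilon)$. ∎

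## Appendix D. Two-Layer ReLU Networks

Let $B_1=B-B_0$ and $P=DBD$. The gates $D_{ii}$ are now independent fair bits, so $A=\frac12B_0+\frac14B_1$.

**Lemma 6.** $\mathbb E[P^2]=2A^2+\frac18\operatorname{diag}(B_1^2)$.

**Proof.** We have $(P^2)_{ij}=\sum_lD_{ii}D_{ll}D_{jj}B_{il}B_{lj}$. Hence, for $i\ne j$,
$$\mathbb E(P^2)_{ii}=\tfrac12B_{ii}^2+\tfrac14(B_1^2)_{ii},\qquad \mathbb E(P^2)_{ij}=\tfrac14(B_{ii}+B_{jj})B_{ij}+\tfrac18(B_1^2)_{ij}.$$
Compare this with $2A^2=\frac12B_0^2+\frac14(B_0B_1+B_1B_0)+\frac18B_1^2$. ∎

**Proof of Theorem 3(a).** The rows of $B_0^{-1}B_1$ have length at most $\chi$, so $\operatorname{diag}(B_1^2)\preceq\chi^2B_0^2$. By (14), $\|A^{-1}B_0\|\le3$. Lemma 6 then gives
$$\|\mathcal E(I)-I\|=\tfrac1{16}\|A^{-1}\operatorname{diag}(B_1^2)A^{-1}\|\le\chi^2 .$$
So Lemma 5 holds with $\kappa=\chi^2$, and Theorem 5 applies. ∎

**Proof of Theorem 3(b).** *Step 1: reduction.* Let $\bar G=\mathbb E[gx^\top]$ and $Z=(\mathbb E[|x|^2gg^\top])^{1/2}$. Then
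$$b\bar K^2=Z^2+(b-1)\bar G\bar G^\top.\tag{15}$$
The vector $g$ depends on $x$ through a projection of rank at most $2m$. So $\bar G\bar G^\top\preceq\mathbb E[gg^\top]\preceq Z^2/(n-2m)$, and therefore $Z\preceq\sqrt b\,\bar K\preceq\sqrt2\,Z$.

Take a sequence $W\to W^\star$ realizing the lower limit, along which $E/\|E\|\to X\neq0$. By dominated convergence,
$$Z/\|E\|\to Z_0:=(\mathbb E[ff^\top])^{1/2},\qquad f=|x|\,DBDXx .$$
If row $i$ of $X$ is nonzero, then $f_i\ne0$ almost surely on the event that only gate $i$ is open. So $Z_0\ne0$. It suffices to prove the bound for $Z_0$, with $\sqrt6$ in place of $4$.

*Step 2: gates force $Z_0$ to have a large diagonal.* The signs $\xi_1,\dots,\xi_m$ of $W^\star x$ are uniform. They are independent of $\Pi^\perp x$ and of the absolute values of the entries of $W^\star x$, and these other variables determine $|x|$. Given them, $f_i$ is a multilinear polynomial of degree at most three in $\xi$ that vanishes when $\xi_i=-1$. Thus $f_i=(1+\xi_i)p_i$, where $p_i$ does not involve $\xi_i$.

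Let $u_i=\xi_ip_i/\|p_i\|_{L^2}$, with $u_i=0$ if $p_i=0$. Then
$$\langle f_i,u_i\rangle=\|f_i\|_{L^2}/\sqrt2=|(Z_0)_i|/\sqrt2 .$$
Every monomial of $u_i$ contains $\xi_i$ and has degree at most three, so it occurs in at most three of the $u_i$. Hence the map $a\mapsto\sum_ia_iu_i$ into $L^2$ has norm at most $\sqrt3$. The map $a\mapsto\sum_ia_if_i$ has nuclear norm $\operatorname{tr}Z_0$. Trace duality gives
$$\sum_i|(Z_0)_i|\le\sqrt6\operatorname{tr}Z_0 .$$

*Step 3: comparison with $A$.* If $a_1A\preceq Z_0\preceq a_2A$, then
$$a_1\|A\|_F^2\le\operatorname{tr}(Z_0A)\le\max_i|A_i|\sum_i|(Z_0)_i|\le\sqrt6\,a_2\max_i|A_i|\operatorname{tr}A .$$
This is the required bound on $a_2/a_1$. ∎

**Proof of Theorem 3(c).** For $d\ge Cm$, Lemma 1(a) gives $\|B/d-I\|=O(\sqrt{m/d})$ with high probability, hence $\chi=O(\sqrt{m/d})$.

For $\log m\le d\le m$, the same lemma gives $\operatorname{tr}B\asymp md$, $\|W_2\|^2=O(m)$ and $\max_iB_{ii}=O(d)$. So $\max_i|A_i|=O(\sqrt{md})$. Since $B$ has rank at most $d$, we have $\|A\|_F^2\ge\|B\|_F^2/16\ge(\operatorname{tr}B)^2/(16d)$. Together with $\operatorname{tr}A=\frac12\operatorname{tr}B$, this gives the claim. ∎

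## Appendix E. Arbitrary Networks

**Proof of Theorem 4.** In this appendix let $U_t=W_t\Pi^\perp$. Let $\Pi_t$ project onto the span of the range of $\Pi$ and the rows of $W_t$, so that its rank is at most $m+k$. Put $p=(1+\varepsilon/4)\sqrt{b/n}$.

*Step 1: each step is nearly orthogonal to the weights.* Let $\Xi\in\mathbb R^{n\times b}$ hold the inputs of batch $t$. The rows of $O_t$ lie in their span, so $O_t=\Theta\Xi^\top$ for some $\Theta$. From $O_tO_t^\top=I$ we get $\|\Theta\|\le1/\sigma_{\min}(\Xi)$. The projector $\Pi_t$ is independent of $\Xi$. By Lemma 1(a) and a union bound, with probability at least $1-\delta$,
$$\|O_t\Pi_t\|\le\frac{\|\Pi_t\Xi\|}{\sigma_{\min}(\Xi)}\le p\qquad\text{for all }t<T .$$

*Step 2: the weights spread in every output direction.* For a unit vector $v$ let $w=|U_t^\top v|/\eta_t$. By Step 1 and the AM–GM inequality,
$$\frac{|U_{t+1}^\top v|^2}{\eta_t^2}\ge w^2-2pw+1-p^2\ge\Big(1-\frac{2p^2}{1-p^2}\Big)w^2+\frac{1-p^2}2 .$$
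Since $\eta_{t+1}\le\eta_t$, iterating gives
$$U_tU_t^\top\succeq\eta_t^2\,\frac{(1-p^2)^2}{4p^2}\big(1-e^{-2p^2t}\big)I.\tag{16}$$

*Step 3: the gradient sees the Hessian.* Gaussian integration by parts in $\Pi^\perp x$, conditionally on $(\Pi x,y)$, gives $\mathbb E[gx^\top]\Pi^\perp=A_tU_t$. By Lemma 1(c), $\mathbb E[gg^\top]\succeq A_tU_tU_t^\top A_t$.

The identity (15) holds for every model, and $g$ is independent of $(I-\Pi_t)x$. Hence
$$\bar K_t^2\succeq\frac{n-m-k}b\,A_tU_tU_t^\top A_t .$$
For $t\ge t_*$, (16) and Assumption 3 bound the right side below by $(1-\varepsilon)^2(n\eta_t/2b)^2A_t^2$. Lemma 1(d) completes the proof. ∎

**Remark (Sharpness).** In a linear network, $\bar K_t^2=\frac{n+b+1}{b}AE_tE_t^\top A$. For $\beta=\gamma=0$, Theorem 5 gives $E_tE_t^\top=(1\pm2\varepsilon)\frac{n\eta_0^2}{4b}I$. So the factor $n\eta_t/2b$ in Theorem 4 cannot be increased.
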